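# The Quantum Tilted Loss of a Product State on the Square Lattice: Hardness and Uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Tilted Loss of a full-rank state interpolates between its mean energy and the ground energy. For a product state on the square lattice, both ends are easy to approximate per qubit. We show that the values in between need not be. Fix a rational tilt $\gamma<0$ and the all-zero state with independent bit flips of rational probability $0<p<1/2$. Any error per qubit above $\frac1{2|\gamma|}\log\frac{1-p}p$ is achievable in polynomial time. Any smaller error is NP-hard for Hamiltonians of sufficiently large constant range and strength. In the thermodynamic limit, no algorithm achieves a smaller error for all finite-range, translation-invariant, stoquastic interactions with rational entries. The limiting losses of these interactions are exactly the upper semicomputable real numbers, so some are uncomputable. The hard instances are specially constructed and have non-commuting terms.

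## Introduction.

A variational quantum algorithm adjusts a circuit to lower a loss, usually the mean energy of a local Hamiltonian. Qiu, Lumbreras, Li and Rebentrost [1] study the Quantum Tilted Loss (QTL), a relative of the Gibbs objective [2] that weights energy outcomes exponentially. They show that tilting reshapes the landscape while preserving its global minimum over all states, and they bound the resulting cost in shots.

On a lattice, coarse estimates ought to be cheap. One cuts the system into boxes of constant size, solves each box, and adds the answers. This gives the mean energy, the ground energy and the free energy to any fixed accuracy per qubit. Since QTL interpolates between the first two and resembles the third, we ask: *can the tilted loss of a product state be approximated per qubit as well?*

In two dimensions the answer is no. At a fixed tilt, non-commuting terms can check a constraint at every site and release an extensive reward only if all the constraints hold. Noise in the state cannot forge this check. We obtain three conclusions.

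- **A sharp accuracy threshold.** A one-line comparison with the free energy gives the best possible worst-case error. Improving on it is NP-hard on finite lattices and impossible in the thermodynamic limit.
- **All possible values.** For a noisy, biased product state and rational stoquastic interactions, we determine which numbers occur as the limiting loss. Minus Chaitin's halting probability is one of them.
- **Hard training with one parameter.** For suitable lattice Hamiltonians, it is NP-hard to choose a near-optimal common rotation angle in the product ansatz of [1].

## Definition and properties.

Throughout, $\gamma<0$ and $p\in[0,1/2)$ are fixed rationals. The loss and the state are

$$L_\gamma(H,\rho)=\frac1\gamma\log\operatorname{Tr}(e^{\gamma H}\rho),\qquad \rho_p=\omega_p^{\otimes n},\qquad \omega_p=(1-p)|0\rangle\langle0|+p|1\rangle\langle1| .$$

A *lattice Hamiltonian* of range $d$ and strength $\kappa$ acts on a square array of $n$ qubits. It has one term of norm at most $\kappa$ on each $d\times d$ square, and its matrix entries have rational real and imaginary parts.

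An *interaction* is one such term $h$, of any finite range. Its translates $h_x$ define $H_\ell=\sum_{x\in\{1,\dots,\ell\}^2}h_x$ and the *loss density*

$$\lambda_\gamma(h)=\lim_{\ell\to\infty}\ell^{-2}L_\gamma(H_\ell,\rho_p).$$

We call $h$ *stoquastic* if its off-diagonal entries in the computational basis are real and nonpositive. A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. It is *lower semicomputable* if its negative is upper semicomputable.

**Cutting into boxes.** Partition the lattice into $s\times s$ boxes and delete the terms that cross between boxes. This changes $H$ by $O(\kappa dn/s)$ in norm. The ground energy and the free energy $\gamma^{-1}\log\operatorname{Tr}e^{\gamma H}$ change by at most that much. Both can therefore be computed within $\delta n$ in polynomial time, for any fixed $\delta>0$, and their densities are computable from $h$. The same argument applies to $L_\gamma(H,\rho_p)$ when the terms commute.

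For general terms, the inequalities $p^n\mathbb I\le\rho_p\le(1-p)^n\mathbb I$ give

$$\Big|L_\gamma(H,\rho_p)-\frac1\gamma\log\operatorname{Tr}e^{\gamma H}-\frac n{2\gamma}\log\big(p(1-p)\big)\Big|\le\varepsilon_*n,\qquad \varepsilon_*=\frac1{2|\gamma|}\log\frac{1-p}p. \tag{1}$$

For $p=0$ we set $\varepsilon_*=\infty$.

**Existence of the density.** Let $h$ be stoquastic with range $d$, and put $Z_\ell=\operatorname{Tr}(e^{\gamma H_\ell}\rho_p)$. After shifting $h$ by a rational constant, all entries of $\gamma h$ are nonnegative. Deleting terms then decreases every entry of $e^{\gamma H_\ell}$. Since $\rho_p$ is diagonal, $Z_{\ell'}\ge Z_\ell^{\lfloor \ell'/(\ell+d)\rfloor^2}$, and hence

$$\lim_{\ell\to\infty}\frac{\log Z_\ell}{\ell^2}=\sup_\ell\frac{\log Z_\ell}{(\ell+d)^2}. \tag{2}$$

So $\lambda_\gamma(h)$ exists and is upper semicomputable.

**Relation to earlier work.** Planar ground energies admit approximation schemes [3]. So do the logarithms of certain planar partition functions that are hard to approximate multiplicatively [4]. For QTL, boundary terms can be controlled in one dimension and at small tilt [5, 6]. Ogata and Rey-Bellet [7] identify the lack of such control as a basic obstacle in quantum large deviation theory.

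Bouch [8] showed that imaginary-time evolution can blow up in two dimensions, using lattice trees that can be grown in $N!/C^N$ orders. Pettinari [9] and Wesle [10] recently gave two-dimensional counterexamples to the weak Gibbs property. In [9], a boundary perturbation has a macroscopic effect. These results show that the box argument is in danger, but they do not exclude other algorithms.

The spectral gap is undecidable [11], although the ground energy density remains computable. The closest analogue of Result 3 below is the theorem of Hochman and Meyerovitch [12] that the entropies of two-dimensional shifts of finite type are the nonnegative upper semicomputable numbers. That theorem needs hard constraints, since finite energy penalties give a computable free energy. Here all energies are finite and the state has full rank.

Our construction borrows three ideas. The trees with many growth orders follow Bouch. The check is a reversible form of snap-stabilizing propagation with feedback, from distributed computing [13]. The locally enforced dyadic pattern carrying a computation follows Robinson [14].

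## Main results: a threshold for approximating the loss.

The proofs are in the supplemental material.

**Result 1: finite lattices.** *Consider the task of computing $L_\gamma(H,\rho_p)$ within $\varepsilon n$.*

*(a) If $\varepsilon>\varepsilon_*$, it is solvable in polynomial time for every fixed range and strength.*

*(b) If $0<\varepsilon<\varepsilon_*$, it is NP-hard for some range and strength depending only on $p,\gamma,\varepsilon$.*

The reduction puts a five-valued clock on each vertex of a spanning tree and rewards the value 4. In the state $\rho_p$, the value 0 is far more likely than the other four. If all constraints hold, all clocks can advance from 0 to 4, at a cost per clock that is only logarithmic in the reward. If one constraint fails, no clock can go from 0 to 4, whatever the other clocks show initially. One violated constraint therefore changes the loss extensively, and the PCP theorem is not needed.

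**Result 2: the thermodynamic limit.** *Let $p>0$. Consider the task of computing $\lambda_\gamma(h)$ within $\varepsilon$, given a stoquastic interaction $h$ of arbitrary finite range.*

*(a) If $\varepsilon>\varepsilon_*$, there is an algorithm for it.*

*(b) If $0<\varepsilon<\varepsilon_*$, there is none.*

In particular, the limit (2) has no convergence rate that is computable from $h$. No general rule tells us how large a lattice must be before its loss per qubit is representative.

**Result 3: the possible densities.** *Let $p>0$. A real number equals $\lambda_\gamma(h)$ for some stoquastic interaction $h$ if and only if it is upper semicomputable.*

Thus a single rational matrix can have an uncomputable loss density, although its mean energy, ground energy and free energy densities are all computable. Any rational bias $p<1/2$ suffices. At $p=1/2$, QTL is a free energy up to a constant and every density is computable.

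## Application: training the product ansatz.

Take the product ansatz of [1] with all angles equal:

$$\rho(\theta)=\big(e^{i\theta\sigma_x/2}|0\rangle\langle0|e^{-i\theta\sigma_x/2}\big)^{\otimes n}.$$

For a lattice Hamiltonian of fixed range, the untilted loss is a trigonometric polynomial of bounded degree and is easy to minimize.

**Result 4: one angle.** *For some fixed range and strength, it is NP-hard, given a lattice Hamiltonian $H$, to find $\theta$ with*

$$L_{-1}(H,\rho(\theta))\le\min_{\theta'}L_{-1}(H,\rho(\theta'))+0.1\,n .$$

Variational training is known to be NP-hard in general [15]. Here the circuit has one parameter and no entangling gates, and an extensive error is allowed. The good angles lie near $0$ or near $\pm\pi/2$, and the difficulty is to decide which.

## Conclusion and outlook.

For non-commuting Hamiltonians on the square lattice, tilting has a computational price in addition to the sampling price studied in [1]. This price appears already for product states, and (1) gives the exact threshold for the accuracy that remains attainable.

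These are worst-case results. The constructed interactions have large range, and in Results 2 and 3 the range grows with the encoded machine. Commuting lattice costs, including MaxCut on a grid, remain easy to approximate per qubit. We leave open the borderline $\varepsilon=\varepsilon_*$ and the case of nearest-neighbour qubit interactions.

## Supplemental material

Parts (a) of Results 1 and 2 follow from (1) and the box approximation of the free energy. The "only if" part of Result 3 follows from (2).

Since $L_\gamma(H,\rho)=|\gamma|^{-1}L_{-1}(|\gamma|H,\rho)$, we take $\gamma=-1$ from now on. We write $Z=\operatorname{Tr}(e^{-H}\rho)$ and $P(h)=-\lambda_{-1}(h)$.

### A. Clocks on a tree

Consider a finite set $V$ of *cells*, each holding a clock value in $\{0,1,2,3,4\}$. Some cells are declared *valid*. Each valid cell has at most one parent and a set of children. Only valid cells move, and they do so by the following reversible rules.

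| Move | The parent, if any, shows | Every child shows |
|---|---|---|
| $0\leftrightarrow1$ | 0 | 1 |
| $1\leftrightarrow2$ | 2 | 1 |
| $2\leftrightarrow3$ | 2 | 3 |
| $3\leftrightarrow4$ | 4 | 3 |

We also allow *dead* cells, which show no value and never move.

Let $T$ be the adjacency matrix of the graph of moves on configurations. Its row sums are at most $2|V|$, so $\|T\|\le2|V|$. Let $C$ be the diagonal matrix counting the cells that show 4. The clock Hamiltonian is $-T-RC$, with reward $R\ge2$. A *class* is a connected component of the graph of moves.

**Lemma 1.** *Fix a class.*

*(i) If a cell shows both 0 and 4 in the class, then it is valid, and its parent, if any, also shows both 0 and 4.*

*(ii) If a cell shows both 1 and 3, then it is valid, and each of its children also shows both 1 and 3.*

*(iii) If no cell shows both 0 and 4, then every configuration $z$ in the class satisfies*
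$$\langle z|e^{T+RC}|z\rangle\le e^{2|V|+Rn_+(z)},$$
*where $n_+(z)$ counts the cells of $z$ with value in $\{1,2,3,4\}$.*

*Proof.* A clock changes by one unit at a time. To pass from 0 to 4 it must make the first and last moves in the table, which gives (i). To pass from 1 to 3 it must make the two middle moves, which gives (ii). In (iii), only the cells counted by $n_+(z)$ can ever show 4. So $T+RC$ has norm at most $2|V|+Rn_+(z)$ on the span of the class. ∎

Suppose the cells form one rooted tree and some cell shows both 0 and 4. By (i) the root does too, so the root also shows 1 and 3. By (ii), *every cell is valid*.

**The tree.** Let $\nu$ be the 2-adic valuation, with $\nu(0)=\infty$. Define the tree $\mathcal T_m$ on $\{0,\dots,2^m-1\}^2$, rooted at the origin, as follows. The parent of $(i,j)\neq(0,0)$ is $(i-1,j)$ if $\nu(i)\le\nu(j)$, and is $(i,j-1)$ otherwise.

With $M=2^m$, the tree $\mathcal T_{m+1}$ consists of four translates of $\mathcal T_m$ and the three edges

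$$(M,0)\to(M-1,0),\qquad(0,M)\to(0,M-1),\qquad(M,M)\to(M-1,M). \tag{3}$$

**Lemma 2.** *On $\mathcal T_m$, with all $N=4^m$ cells valid,*
$$\langle0^N|e^{T+RC}|0^N\rangle\ge e^{N(R-8\log R-47)}.$$

*Proof.* Let $\Pi_m$ be the product, over all vertices, of the size of the subtree rooted there. Adding the edges (3) changes the subtrees of at most $3\cdot2^m$ vertices, and each new size is at most $4^{m+1}$. Hence
$$\log_2\Pi_{m+1}\le4\log_2\Pi_m+6(m+1)2^m.$$
Since $\Pi_0=1$, we get $4^{-m}\log_2\Pi_m\le\frac32\sum_{j\ge0}(j+1)2^{-j}=6$.

By the hook formula for trees (see [8, Lemma 6.2]), there are $N!/\Pi_m$ orderings of the vertices in which parents precede children.

We can pass from $0^N$ to $4^N$ in four waves, each advancing every clock once. The first and third waves use any order with children before parents. The second and fourth use any order with parents before children. Since $(4N)!\le4^{4N}(N!)^4$, for $s>0$ we have
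$$\langle4^N|e^{sT}|0^N\rangle\ge\frac{s^{4N}}{(4N)!}\Big(\frac{N!}{\Pi_m}\Big)^4\ge(s/2^8)^{4N}.$$
All entries of $T$ and $C$ are nonnegative. Splitting the exponential into times $s$, $1-2s$ and $s$ therefore gives
$$\langle0^N|e^{T+RC}|0^N\rangle\ge(s/2^8)^{8N}e^{(1-2s)RN}.$$
Take $s=1/R$ and use $2+64\log2<47$. ∎

### B. Proofs of Results 1 and 4

By the Cook–Levin tableau construction, the following problem is NP-hard for some fixed alphabet $\Sigma$. We are given an $M\times M$ grid and, for each cell, a list of allowed fillings of its $3\times3$ neighbourhood. We must decide whether some filling of the grid is allowed everywhere. By padding, we may assume $M=2^m\ge4$. Put $N=M^2$.

Give each cell a $K\times K$ square of qubits, so that $n=K^2N$. Write $K^2=q+k+2$, where $q$ is fixed with $2^q>|\Sigma|$, and $q$ and $k$ are even.

- The first $q$ qubits, read in the $\sigma_x$ basis, hold a *label*. Each symbol of $\Sigma$ is named by one label.
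- The other $k+2$ qubits hold the clock. Fix a nonzero word $u\in\{0,1\}^k$. The value 0 is stored as $0^{k+2}$, and the values $1,2,3,4$ as $u00,u01,u10,u11$. Any other string makes the cell dead.

A cell is valid if the labels in its neighbourhood name an allowed filling. Parents and children are those of $\mathcal T_m$. Then $H=-T-RC$, with the moves controlled by the labels, is a lattice Hamiltonian of range $3K$ and strength $O(R)$. It conserves the labels.

Let $\rho=\omega^{\otimes n}$ be either $\rho_p$ or $\rho(\theta)$. In both cases the labels are uniformly distributed and independent of the clocks. Put
$$a=\langle0|\omega|0\rangle^{k+2},\qquad b=\langle u|\omega^{\otimes k}|u\rangle .$$

*Unsatisfiable instances.* Every labelling has an invalid cell, so Lemma 1(iii) applies to every class. Let $Q_0,\dots,Q_5$ project onto the five clock values and the dead strings. The pinching inequality gives $\sigma\le6\sum_iQ_i\sigma Q_i$ for $\sigma=\omega^{\otimes(k+2)}$. Applying it in each cell yields
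$$Z\le\big[6e^2(1+be^R)\big]^N. \tag{4}$$

*Satisfiable instances.* For $\rho=\rho_p$, keep one satisfying labelling and the clock configuration $0^N$. Lemma 2 gives
$$Z\ge\big[2^{-q}(1-p)^{k+2}e^{R-8\log R-47}\big]^N. \tag{5}$$

**Proof of Result 1(b).** Since $\varepsilon<\varepsilon_*$, there is a rational $r>0$ with $pe^r\le1$ and $r+\log(1-p)>2\varepsilon$. Take $u=1^k$ and $R=rk$, so that $be^R\le1$.

For unsatisfiable instances, (4) gives $n^{-1}\log Z\le O(K^{-2})$. For satisfiable instances, (5) gives $n^{-1}\log Z\ge r+\log(1-p)-O(K^{-2}\log K)$. For a large constant $K$, these bounds differ by more than $2\varepsilon$. ∎

**Proof of Result 4.** Take $u=0^{k/2}1^{k/2}$ and $R=\lfloor k\log4\rfloor$. With $c=\cos^2(\theta/2)$, we have $a=c^{k+2}$ and $b=(|\sin\theta|/2)^k$. Let $F(\theta)=n^{-1}\log Z$, which the optimizer must maximize.

Two further bounds hold for every instance. The number of cells that are not dead commutes with $H$ and bounds $C$, so
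$$Z\le\big[e^2(1+(a+b)e^R)\big]^N. \tag{6}$$
Next, a labelling that names no symbols has $T=0$. Keeping this labelling and the configuration $4^N$ gives, at $\theta=\pi/2$,
$$Z\ge\big[2^{-q-k-2}e^R\big]^N. \tag{7}$$

Choose a large constant $K$, and let $\theta$ be within $0.1$ of maximizing $F$.

If the instance is unsatisfiable, (7) and (4) give
$$F(\pi/2)\ge\log2-0.01,\qquad F(\theta)\le\log\max\{1,2|\sin\theta|\}+0.01 .$$
Hence $|\sin\theta|\ge e^{-0.12}>0.88$.

If it is satisfiable, (5) with $p=0$ and (6) give
$$F(0)\ge\log4-0.01,\qquad F(\theta)\le\log\max\{2,4c\}+0.01 .$$
Hence $c>0.88$, and $|\sin\theta|=2\sqrt{c(1-c)}<0.66$. So $\theta$ decides the instance. ∎

### C. A translation-invariant construction

From now on $p>0$. The labels must now describe the tree as well as a computation, and the qubits must record where the cells are.

**Labels and local rules.** Fix a deterministic Turing machine on a blank, one-way infinite tape, whose head never leaves the tape. Each label carries the following data.

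1. *Four edge flags*, marking the left, right, bottom and top sides. Horizontal neighbours must have equal top and bottom flags. Vertical neighbours must have equal left and right flags. Neither of two neighbours may have a flag on their common side.

2. *A type* $\mathsf A$, $\mathsf B$ or $\mathsf X$, and *three registers*. The registers record the latest non-$\mathsf A$ type in the row, the latest non-$\mathsf B$ type in the column, and the latest non-$\mathsf X$ type on the diagonal. They are read rightwards and upwards, include the present cell, and may be empty.

3. *A tape symbol, a head marker and a machine state.* The state is constant along each row. The bottom row is the initial configuration, and each other row follows from the one below by one step of the machine.

A label with both left and bottom flags has type $\mathsf X$ and no parent. Other labels with a bottom flag have type $\mathsf A$, and other labels with a left flag have type $\mathsf B$. Elsewhere the type is $\mathsf X$ if the incoming row register is $\mathsf B$ and the incoming column register is $\mathsf A$. Otherwise it is whichever of $\mathsf A,\mathsf B$ differs from the incoming diagonal register. Outside the corner, the parent is the lower neighbour for type $\mathsf B$ and the left neighbour for the other types.

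We impose two final rules. A cell with an empty diagonal register has a top flag exactly when it has a right flag. A cell with a right flag and no bottom flag has row register $\mathsf X$.

**Lemma 3.** *The labelled rectangles that obey these rules and have flags on their outer sides are squares of side $2^m$, with exactly one for each $m\ge0$. The parents form $\mathcal T_m$, and row $t$ shows the machine at time $t$.*

*Proof.* Assign to $(i,j)$ the type $\mathsf A$, $\mathsf B$ or $\mathsf X$ according as $\nu(i)$ is less than, greater than or equal to $\nu(j)$. This assignment has three alternation properties.

- In row $j\ge1$, the non-$\mathsf A$ cells sit at the multiples of $2^{\nu(j)}$ and alternate $\mathsf B,\mathsf X,\mathsf B,\dots$
- In column $i\ge1$, the non-$\mathsf B$ cells likewise alternate $\mathsf A,\mathsf X,\mathsf A,\dots$
- On the diagonal $i-j=\delta\ne0$, the non-$\mathsf X$ cells are those with $2^{\nu(\delta)}\mid i$, and they alternate between $\mathsf A$ and $\mathsf B$.

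So the assignment obeys the rule for types. That rule is deterministic, so no other assignment does.

The diagonal register is empty exactly on the main diagonal. The first final rule therefore says that the rectangle is a square, of some side $M$.

If $M$ is a power of two, then in each row $1\le j<M$ the last multiple of $2^{\nu(j)}$ is an odd multiple, of type $\mathsf X$. If $M$ is not a power of two, this fails in row $j=2^{\nu(M)}$. The second final rule therefore says that $M=2^m$.

The head cannot leave the square in $M-1$ steps, so the machine data exist and are unique. ∎

Now consider any finite partial labelling of a grid. Call a cell *valid* if its $3\times3$ neighbourhood, cut off at the cell's own flags, is fully labelled and obeys the rules involving that cell. Its children are the cells of this neighbourhood that name it as parent. We may also declare any further cells invalid. A *perfect square* is a copy of a square from Lemma 3 in which all cells are valid.

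**Lemma 4.** *A cell that shows both 0 and 4 in some class lies in a perfect square. No move couples a perfect square to a clock outside it.*

*Proof.* Parents lie to the left or below. By Lemma 1(i), following parents leads through valid cells to a corner $o$ that shows both 0 and 4. By Lemma 1(ii), all descendants of $o$ are valid, and the original cell is one of them.

Walking right from $o$ until a right flag appears gives a row of descendants. Suppose a row of descendants has no top flags. Then the row above it is labelled, with the same left and right flags. Its first cell points down, and each other cell points down or left, so it too consists of descendants. This process ends at a row with top flags. The flags exclude any further descendants, and Lemma 3 applies to the resulting rectangle.

For the second claim, no valid cell has a parent or child across a flagged side. ∎

**Encoding in qubits.** Let $\Sigma$ now denote the label set. Take $K\ge\max\{|\Sigma|+2,7\}$ and put $k=(K-2)(K-4)$. A label and a clock value are stored in a $K\times K$ *pattern* of bits.

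- The perimeter is a fixed *frame*. Its top and bottom rows are 1, except for the lower-left corner. Its other bits are 0.
- The first interior row contains a single 1, whose position gives the label.
- The second interior row contains a single 1, whose position gives the clock value.
- The other $k$ interior bits are all 0 if the clock shows 0, and all 1 otherwise.

Two frames cannot both occur at a nonzero offset $(s,t)$ with $|s|,|t|\le K-2$. If $t\ne0$, the top row of the lower frame crosses a vertical side of the upper frame away from its corners. If $t=0$, the lower-left corner of the right frame falls on a 1 of the left frame.

Thus no pattern meets the interior of another. Changing a clock value neither creates, destroys nor alters any other pattern.

A *cell* is an occurrence of a pattern that overlaps no other occurrence. Its position is its lower-left corner, and its neighbours are sought at offsets in $K\mathbb Z^2$. Cells are disjoint, and clock moves preserve their positions and labels.

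Declare some machine states *emitting*. Fix a rational $r$ with $-\log(1-p)<r\le-\log p$ and a rational penalty $J\ge0$. Put $R=rk$, with $K$ large enough that $R\ge2$. The term $h_x$ vanishes unless there is a cell at $x$, in which case
$$-h_x=(\text{moves of that cell})+R\,[\text{it shows }4]-J\,[\text{its state is not emitting}].$$
This defines a stoquastic interaction $h$ of finite range. For $H_\ell$, cells positioned outside $\{1,\dots,\ell\}^2$ have no term and are declared invalid.

**Weights.** The probability of a pattern under $\rho_p$ depends only on its clock value:
$$w_0=p^{2K+1}(1-p)^{K^2-2K-1},\qquad w_1=\dots=w_4\le p^{2K+1+k}.$$
On $\mathcal T_m$ with all cells valid, define
$$g_m=4^{-m}\log\sum_z\Big(\prod_vw_{z_v}\Big)\langle z|e^{T+RC}|z\rangle .$$
These numbers are computable from $m$ and $K$, and do not otherwise depend on the machine.

Deleting the three edges (3) only removes conditions on moves, so it increases $T$ entrywise. Hence $g_{m+1}\le g_m$. Together with Lemma 2, this gives
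$$R+2\ge g_0\ge g_1\ge\dots\ge g:=\lim_mg_m\ge K^2\big(r+\log(1-p)\big)-O(K). \tag{8}$$
The implied constant depends only on $p$ and $r$.

Let $S_m$ be the number of times $t<2^m$ at which the machine is in an emitting state. A perfect square of side $2^m$ has total weight
$$W_m=\exp\big(4^mg_m-J2^m(2^m-S_m)\big).$$
We may also add a local rule that forbids some sizes $m$. For those sizes we set $W_m=0$.

**Lemma 5.** *Let $\zeta=5e^2Kp^{2K}$.*

*(i) For every permitted $m$, $P(h)\ge(K^24^m)^{-1}\log W_m$.*

*(ii) If $e^{\zeta-\phi}+\sum_mW_me^{-\phi K^24^m}\le1$, then $P(h)\le\phi$.*

*Proof.* Let $\Omega$ be a square of $(\ell+O(K))^2$ qubits containing the support of $H_\ell$. Write
$$Z_\ell=\sum_{z\in\{0,1\}^\Omega}\langle z|\rho_p|z\rangle\langle z|e^{-H_\ell}|z\rangle.$$
By Lemma 4, the last matrix element factorizes over the perfect squares of $z$ and the set of remaining cells.

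(i) Tile the plane periodically with perfect squares of side $2^m$. By the frame property, no other patterns occur. Sum over the clocks of the squares whose cells are all positioned in $\{1,\dots,\ell\}^2$. Each such square contributes $W_m$.

Set the clocks of the other $O(\ell)$ cells meeting $\Omega$ to 0. By Jensen's inequality for their matrix element, they contribute at least $e^{-O(\ell)}$. Let $\ell\to\infty$.

(ii) By Lemmas 4 and 1(iii), each cell with a term outside the perfect squares contributes a factor of at most $e^2$ if it shows 0, and at most $e^{2+R}$ otherwise. Summed over its patterns, its weight is at most
$$|\Sigma|\,e^2(w_0+4w_1e^R)\le\zeta,$$
because $p^ke^R\le1$.

Fix the family $\mathcal F$ of perfect squares, and let $U$ be the set of qubits that they leave uncovered. Summing over the positions of the other cells gives at most $(1+\zeta)^{|U|}$. Writing $2^{m(Q)}$ for the side of $Q$ in cells, we obtain
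$$e^{-\phi|\Omega|}Z_\ell\le\sum_{\mathcal F}e^{(\zeta-\phi)|U|}\prod_{Q\in\mathcal F}W_{m(Q)}e^{-\phi K^24^{m(Q)}} .$$

The right side is a sum over tilings of $\Omega$ by single sites and squares. By hypothesis, the weights of the tile shapes add up to at most 1. Such a sum is at most 1 for every finite region. This follows by induction on the size of the region, because its lexicographically first site must be the lower-left corner of a tile. ∎

### D. Proofs of Results 2 and 3

**Proof of Result 2(b).** Choose $r$ with $r+\log(1-p)>2\varepsilon$. Given a machine, let it stay in its halting state once it halts. Add the rule that every cell with a top flag carries the halting state, and take $J=0$.

If the machine never halts, no size is permitted, and Lemma 5(ii) gives $P(h)\le\zeta$. If it halts, all large sizes are permitted, and Lemma 5(i) and (8) give $P(h)\ge r+\log(1-p)-O(1/K)$.

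The two bounds differ by more than $2\varepsilon$ once $K$ exceeds a constant that does not depend on the machine. The interaction $h$ is computable from the machine, so an $\varepsilon$-approximation of $P(h)$ would decide the halting problem. ∎

For Result 3 we need a machine that emits at a prescribed rate.

**Lemma 6.** *From any program $E$ that enumerates pairs $(m,\beta)$, one can effectively construct a machine $\mathcal M_E$ with the following property. Suppose that $0<\alpha_0\le\alpha_1\le\dots\le1$ has limit $\alpha$, and that $E$ lists exactly the pairs with $\beta$ rational and $0\le\beta<\alpha_m$. Then*
$$S_m\le\max\{0,\,2^m\alpha_m-1\}\quad\text{for all }m,\qquad 2^{-m}S_m\to\alpha .$$

*Proof.* The machine works in stages $s=1,2,\dots$ In stage $s$ it first runs $E$ for $s$ steps. Let $\beta_s$ be the largest $\beta\in[0,1]$ listed with an index below $s$, or 0 if there is none. The machine writes a word of length $s$ containing $\lfloor s\beta_s\rfloor$ ones. This preparation takes $\operatorname{poly}(s)$ steps and emits nothing.

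It then sweeps back and forth over the word, taking $s$ steps per sweep. An $s$-bit counter on a second track is incremented during each rightward sweep, and the stage ends when the counter overflows. This takes at least $2^s$ sweeps. From the third sweep on, the machine enters an emitting state exactly when it reads a 1 of the word.

During sweep $j\ge3$, at least $(j-1)s$ steps of the stage have passed, and at most $(j-2)\lfloor s\beta_s\rfloor$ have been emitting. So the emissions of a stage never exceed $\beta_s$ times its elapsed time. If there have been any, they fall short of this bound by at least 1.

Only stages $s\le m+1$ begin within $2^m$ steps, and for these $\beta_s\le\alpha_m$. This proves the first claim.

All but $\operatorname{poly}(m)$ of the first $2^m$ steps lie in complete sweeps with $j\ge3$. Each stage is finite and $\lfloor s\beta_s\rfloor/s\to\alpha$, which proves the second claim. ∎

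**Proof of Result 3.** We must realize any lower semicomputable number $\phi$ as $P(h)$. Adding a rational multiple of the identity to $h$ shifts $P(h)$ by an arbitrary rational. We may therefore fix $r$ and assume $0<\phi<r+\log(1-p)$.

Put $f=K^2\phi$ and $J=R+2$. By (8), there is $K_0\ge7$ such that every $K\ge K_0$ satisfies $R\ge2$ and
$$f<g,\qquad e^{\zeta-\phi}+\sum_{m\ge0}e^{-f2^m}\le1. \tag{9}$$
For such $K$, define
$$\alpha_m=1-\frac{g_m-f}J .$$
By (8) and (9), this sequence is nondecreasing and lies in $[f/J,1)$. Since $g_m$ is computable and $\phi$ is lower semicomputable, the set
$$A_K=\{(m,\beta):\beta\in\mathbb Q,\ 0\le\beta<\alpha_m\}$$
is computably enumerable, uniformly in $K$.

The pattern size must accommodate the machine, while the machine depends on the pattern size. To resolve this, let $\Sigma_E$ be the label set of $\mathcal M_E$ and put $K(E)=\max\{K_0,|\Sigma_E|+2\}$. This is a computable function of the program $E$. By Kleene's recursion theorem, some program $E$ enumerates exactly $A_{K(E)}$. Build $h$ from $\mathcal M_E$ with $K=K(E)$, permitting all sizes.

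By the definitions of $W_m$ and $\alpha_m$,
$$\log\big(W_me^{-f4^m}\big)=-J2^m\big(2^m\alpha_m-S_m\big). \tag{10}$$
If $S_m=0$, the right side is at most $-f4^m$, since $J\alpha_m\ge f$. Otherwise Lemma 6 shows that it is at most $-J2^m$. As $J>f$, it is at most $-f2^m$ in both cases. Then (9) and Lemma 5(ii) give $P(h)\le\phi$.

Finally, divide (10) by $4^m$. Both $\alpha_m$ and $2^{-m}S_m$ tend to $\alpha$, so $4^{-m}\log W_m\to f$. Lemma 5(i) gives $P(h)\ge f/K^2=\phi$. Hence $P(h)=\phi$. ∎
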